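# Rare Actions under a Coherent Reference Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Does regularized fine-tuning keep rare actions rare? With an ordinary reference policy it does. Rewards of range $R$ at temperature $\tau$ multiply each probability by at most $e^{R/\tau}$. We show that this guarantee fails when the reference is a density matrix with coherences, as in density-matrix reinforcement learning, and we find its sharp replacement. Rewards stay ordinary, with one number per action. As $\varepsilon\to0$, the largest probability that training can give to an action of reference probability at most $\varepsilon$ is
$$(1+o(1))\left(\frac{\omega}{4\tau\log(1/\varepsilon)}\right)^2 .$$
Here $\omega$ is the range of the rewards of the *other* actions. The action's own reward does not appear, so even the worst action can be amplified this much. The upper bound comes from one inequality that holds at every temperature and in every dimension. At low temperature it gives an exact profile with three regimes. References built from non-negative scores attain these limits. We also determine exactly which $f$-divergences from the reference stay bounded. Finally, for references of condition number $\kappa$, the worst probability ratio has order $\kappa/\log^4\kappa$.

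## 1 Introduction

A Kullback–Leibler (KL) penalty gives the optimal policy a strong pointwise guarantee. The optimum is the reference reweighted by $e^{q_i/\tau}$, where $q_i$ is the reward of action $i$. So no probability changes by more than a factor $e^{R/\tau}$. An action that the reference almost never takes is almost never taken after training. The same bound controls importance weights, and it underlies the privacy of the exponential mechanism [12].

Ho [8] recently proposed density-matrix reinforcement learning (DMRL). There the reference may be a density matrix, whose off-diagonal entries, the coherences, describe how actions overlap. The penalty becomes matrix relative entropy. Ho gives the optimum in closed form and shows in a two-action example that coherences shift its action probabilities. Ho also notes that the matrix penalty is at least the KL penalty between the diagonals. This suggests that a coherent reference holds the policy at least as tightly as a classical one.

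We ask whether that is true for rare actions. It is not. In one three-action example, an action has reference probability $10^{-12}$ and the lowest reward. Classical training lowers its probability to about $10^{-14}$. Training against a coherent reference with the same diagonal raises it to about $0.002$ (Example B.1).

Our results measure this effect precisely.

- **One sharp inequality replaces the classical ratio bound.** If a set of actions has reference probability $\varepsilon$ and trained probability $p$, then $\tau\log(p/\varepsilon)\le R\,(3+p^{-1/2})/4$. The right side is optimal for every $p\in(0,1)$ (Corollary 3.3).
- **The worst case for a single action has a closed form.** It depends on the action's reward and on the range of the other rewards. It has three regimes, each with its own mechanism (Theorems 4.2 and 4.3). The references that attain it can be built with the data construction proposed in [8].
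- **The log-ratio keeps two bounded moments and no more.** An $f$-divergence from the reference stays bounded exactly when $f$ grows at most like $t\log^2t$ at infinity and like $\log^2t$ at zero (Theorem 5.1). Conditioning the reference helps only a little (Theorem 5.2).

General bounds from quantum hypothesis testing limit amplification from above. They cannot give these answers, because they do not use the fact that an ordinary reward is diagonal. Section 6 makes the comparison. The appendix contains the proofs and two examples.

## 2 Background: trained policies and implicit rewards

We work at one state with $k$ actions. A density matrix is a positive semidefinite $k\times k$ matrix of trace one, and its diagonal is a distribution over actions. We write $\mathbf e_i$ for the standard basis vectors. Logarithms are natural.

The reward is a Hermitian matrix $Q$. Unless we say otherwise it is diagonal, $Q=\operatorname{diag}(q_1,\dots,q_k)$. Its *range* $R$ is its largest eigenvalue minus its smallest.

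**Definition 2.1 (Trained policy).** For a reference density matrix $\sigma\succ0$ and a temperature $\tau>0$, the trained policy is
$$\rho=\frac{\exp(Q/\tau+\log\sigma)}{Z},\qquad Z=\operatorname{Tr}\exp(Q/\tau+\log\sigma).$$
We write $\pi_i=\sigma_{ii}$, $p_i=\rho_{ii}$ and $F=\tau\log Z$.

By the Gibbs variational principle, $\rho$ maximizes $\operatorname{Tr}(\rho'Q)-\tau\operatorname{Tr}\rho'(\log\rho'-\log\sigma)$ over density matrices $\rho'$, and the maximum is $F$ [8, Section 5.1]. The penalty is non-negative and vanishes at $\rho'=\sigma$. Hence
$$\operatorname{Tr}(\sigma Q)\le F\le\lambda_{\max}(Q).\tag{1}$$
The definition also gives $\tau(\log\rho-\log\sigma)=Q-F$, where a scalar stands for that multiple of $I$. So training is *reversible*. The reference $\rho$ and the reward $-Q$ give the trained policy $\sigma$.

**Definition 2.2 (Implicit reward).** For a nonempty set $S$ of actions, let $p(S)=\sum_{i\in S}p_i$ and $\pi(S)=\sum_{i\in S}\pi_i$. The implicit reward of $S$ is
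$$\hat q_S=F+\tau\log\frac{p(S)}{\pi(S)} .$$
We write $\hat q_i$ when $S=\{i\}$.

The name comes from direct preference optimization [14]. For a diagonal reference, $\hat q_i=q_i$. An action whose implicit reward exceeds its true reward has gained more probability than it earned.

**Definition 2.3 (Score-based reference).** A reference is score-based if $\sigma=(1-\zeta)\,\mathbb E[\mathbf x\mathbf x^\top]+\zeta I/k$. Here $\zeta\in(0,1)$, and $\mathbf x$ is a random unit vector with non-negative entries and finitely many values.

This is the construction of [8], in which $x_i^2$ is the score of a recorded sample on action $i$.

## 3 A basic inequality: what a diagonal reward still guarantees

The matrix exponential does not preserve the semidefinite order [2]. So a bound on $\log\rho-\log\sigma$ need not bound $p_i/\pi_i$. We need another way to pass from logarithms to probabilities. Appendix A.1 proves the results of this section.

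Give the $k\times k$ matrices the inner product $\langle Y,Y'\rangle=\operatorname{Tr}(Y^\dagger Y')$ and its norm $\|\cdot\|_F$. Define
$$\Phi=\rho^{1/2},\qquad \mathcal X(Y)=Y\log\rho-(\log\sigma)Y .$$
The linear map $\mathcal X$ is self-adjoint, and $\mathcal X\Phi=(Q-F)\Phi/\tau$. Let $P_S$ be the diagonal projector onto the actions in $S$.

**Lemma 3.1 (Filtering).** *Let $\psi$ be the characteristic function of a probability distribution on $\mathbb R$, and let $g(y)=e^{-y/2}\psi(y)$. For every $S$ and every real $u$,*
$$\|P_S\,g(\mathcal X-u)\Phi\|_F\le e^{u/2}\sqrt{\pi(S)} .$$

We apply this with $\psi(y)=(1+|y|/2)e^{-|y|/2}$. For this choice, $g$ is exactly linear on the negative half-line, and its slope always lies in $[-\frac12,0]$. These two properties give an inequality with no error term.

**Theorem 3.2 (Implicit-reward inequality).** *Let $Q$ be any Hermitian matrix. For every nonempty $S$ and every real $m$,*
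$$2p(S)(\hat q_S-m)\le\operatorname{Re}\operatorname{Tr}\bigl(\rho P_S(Q-m)\bigr)+\sqrt{p(S)\operatorname{Tr}\bigl(\rho(Q-m)^2\bigr)} .\tag{2}$$

By Cauchy–Schwarz, the first term on the right is at most the second. For a diagonal reward and a small set it is of order $p(S)$, while the second can be of order $\sqrt{p(S)}$. This is where diagonal rewards gain.

**Corollary 3.3 (Sharp ratio bounds).** *For a diagonal reward of range $R$,*
$$\tau\log\frac{p(S)}{\pi(S)}\le\frac R4\Bigl(3+\frac1{\sqrt{p(S)}}\Bigr).\tag{3}$$
*For a general Hermitian reward, the same holds with right side $\frac R2\bigl(1+p(S)^{-1/2}\bigr)$. For every $p_0\in(0,1)$, each bound is approached by instances with $p(S)\to p_0$.*

Table 1 lists the three cases. The middle bound is exactly the average of the other two. By reversibility, all three also hold with $p$ and $\pi$ exchanged, so they limit suppression as well.

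**Table 1.** Bounds on $\tau\log(p/\varepsilon)$ for a set of reference probability $\varepsilon$ and trained probability $p$.

| Reference | Reward | Bound |
|---|---|---|
| Diagonal | Diagonal | $R$ |
| Coherent | Diagonal | $R\,(3+p^{-1/2})/4$ |
| Any | Non-diagonal | $R\,(1+p^{-1/2})/2$ |

## 4 A single rare action: the exact worst case

We now follow action 1 and write $r=q_1$ for its reward. Adding a constant to $Q$ does not change $\rho$. So we normalize the other rewards to
$$\min_{j\ne1}q_j=0,\qquad\max_{j\ne1}q_j=\omega .$$
The reward $r$ can be any real number. We assume $\omega>0$ until Proposition 4.4. The proofs appear in Appendix A.2.

### 4.1 The amplification profile

**Definition 4.1 (Amplification profile).** For real $x$, let
$$A(x)=\begin{cases}1,& x\le r,\\[4pt] \dfrac{\omega-x}{\omega-r},& r<x\le\frac34\omega,\\[10pt] \dfrac{\omega^2}{\omega^2+16(x-r)(x-\omega/2)},& x>\max(r,\tfrac34\omega).\end{cases}$$

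The function $A$ is positive, continuous and nonincreasing. The middle case is empty when $r\ge\frac34\omega$.

**Theorem 4.2 (Profile bound).** *For every reference and every temperature, $p_1\le A(\hat q_1)$.*

The next result shows that every part of this profile is reached. For the given reward, let $M(\varepsilon,\tau)$ be the supremum of $p_1$ over all references with $\pi_1\le\varepsilon$.

**Theorem 4.3 (Worst-case amplification).**

*(a) Suppose at least two of the actions $2,\dots,k$ have reward $0$. Then for every $x>0$,*
$$\lim_{\tau\to0}M(e^{-x/\tau},\tau)=A(x).$$

*(b) For every reward with $\omega>0$ and every fixed $\tau$, as $\varepsilon\to0$,*
$$M(\varepsilon,\tau)=(1+o(1))\,\frac{\omega^2}{16\tau^2\log^2(1/\varepsilon)} .$$

*Both statements remain true if the supremum is restricted to score-based references.*

With diagonal references, the limit in (a) is $0$ for every $x>r$, and the supremum in (b) is $O(\varepsilon)$.

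For a concrete case, take pass/fail rewards and let action 1 fail, so $\omega=1$ and $r=0$. Then $A(x)=(4x-1)^{-2}$ for $x\ge\frac34$. A failing action with reference probability at most $e^{-1/\tau}$ can therefore be played about one time in nine, however low the temperature.

### 4.2 Three mechanisms

In part (a), the number $x$ is the price of the action's rarity, in units of reward. The three regimes of $A$ are three ways to meet that price.

*Own reward.* If $x<r$, the action pays the price itself. A diagonal reference suffices.

*Bundling.* The reference may contain a rare sample with weight $a$ on action 1 and weight $1-a$ on the best other action. That sample takes over when $ar+(1-a)\omega>x$. This gives the linear part of $A$. Bundling cannot work once $x$ exceeds every reward.

*Cancellation.* The reference may favor one blend of a high-reward action and a low-reward action. Action 1 is coupled to both through $\log\sigma$, and the two couplings cancel at that blend. Training changes the blend, so they stop cancelling. Only the difference between the two rewards drives this effect. That is why $r$ is absent from part (b). For $x>r$, cancellation overtakes bundling at $x=\frac34\omega$.

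Cancellation needs two other actions with different rewards. Without them the classical guarantee survives.

**Proposition 4.4 (Equal competitors).** *If $\omega=0$, then $p_1\le e^{R/\tau}\pi_1$ for every reference. In particular, this holds whenever $k=2$.*

So no two-action example, including the one in [8], can reveal the failure.

## 5 Beyond one action: divergences and conditioning

Throughout this section, $R>0$ and $\tau>0$ are fixed, and $\beta=R/\tau$. An *instance* consists of a number of actions, a reference, and a diagonal reward of range at most $R$. See Appendix A.3 for the proofs.

### 5.1 Which divergences stay bounded

For a convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, let $D_f(p\Vert\pi)=\sum_i\pi_if(p_i/\pi_i)$. Over instances with a diagonal reference, every such divergence is bounded.

**Theorem 5.1 (Bounded divergences).** *The divergence $D_f(p\Vert\pi)$ is bounded over all instances if and only if*
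$$\limsup_{t\to\infty}\frac{f(t)}{t\log^2t}<\infty\qquad\text{and}\qquad\limsup_{t\to0}\frac{f(t)}{\log^2t}<\infty .$$
*If either condition fails, it is already unbounded for $k=3$.*

So KL stays bounded in both directions. The $\chi^2$ divergence and all Rényi divergences of order above one do not. In particular, the importance weights $p_i/\pi_i$ can have arbitrarily large variance under the reference, however small $\beta$ is.

### 5.2 What conditioning buys

The term $\zeta I/k$ in Definition 2.3 keeps the condition number of $\sigma$ at most $k/\zeta$. One might hope that this restores a useful ratio bound. Let $C(\kappa)$ be the supremum of $\max_ip_i/\pi_i$ over instances whose reference has condition number at most $\kappa$.

**Theorem 5.2 (Ratio under bounded conditioning).** *For every $\kappa>1$,*
$$C(\kappa)\le e^{\beta}\Bigl(1+\frac{2\beta\sqrt\kappa}{\log^2\kappa}\Bigr)^2 .$$
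*For all sufficiently large $\kappa$, $C(\kappa)\ge\beta^2\kappa/(17\log^4\kappa)$. Hence $C(\kappa)=\Theta(\kappa/\log^4\kappa)$, with constants depending on $\beta$.*

The worst ratio is therefore nearly linear in the condition number. Classically it is at most $e^\beta$ for every $\kappa$.

## 6 Related work

The trained policy and the score-based construction are from Ho [8]. The data-processing remark there gives $D_{\mathrm{KL}}(p\Vert\pi)\le\beta$, and hence $p(S)=O(1/\log(1/\varepsilon))$ when $\pi(S)\le\varepsilon$. That paper does not study rare actions.

The closest upper bounds come from quantum hypothesis testing. The spectral distribution of $\mathcal X$ is the log-likelihood ratio of Nussbaum and Szkoła [13]. It gives the converse bounds of Li [9], Tomamichel and Hayashi [16], and Lizarribar-Carrillo, Vazquez-Vilar and Koch [10]. Recently Schmitt [15] represented two density matrices by a classical pair with the same relative entropy and no larger variance, and deduced Cantelli tail bounds. We regard the non-diagonal bound in Corollary 3.3 and the second-moment estimate behind Theorem 5.1 as part of that line. Those methods apply equally to all tests. Example B.2 shows that no bound of that generality can improve the last row of Table 1, which allows about four times the true worst-case probability when $p$ is small. Our contributions are the test-dependent inequality (2), the exact answers for diagonal rewards, and the matching constructions.

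Several tools are borrowed. The map $\mathcal X$ is minus the logarithm of Araki's relative modular operator [1]. Proving matrix inequalities with positive definite functions is an established method [3]. The last step in the proof of Theorem 3.2 is the reflection argument behind Buzano's inequality [4]. Singular limits like Lemma A.1 appear in Hiai and Petz [7], and Lemma A.2 uses Löwner's theorem that the logarithm is operator monotone [11].

At low temperature our question concerns the rotation of an eigenvector, as in the Davis–Kahan theorems [5]. Here the perturbation also commutes with the event being measured. Kantorovich-type operator inequalities [6, 17] give $C(\kappa)=O(\kappa/\log\kappa)$. Theorem 5.2 gives the exact order for diagonal rewards.

## 7 Limitations

The results have three limits. First, they are worst-case statements about the exact optimum. The extremal references are badly conditioned, as Theorem 5.2 says they must be. We do not claim that references fitted to real data are near the worst case.

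Second, Theorem 4.3(a) assumes a tie for the lowest competing reward. Without the tie, $A$ is still an upper bound and part (b) still holds, but we do not determine the low-temperature limit.

Third, the profile describes one action. We do not characterize the probabilities that several rare actions can reach together. We also do not find the leading constant in Theorem 5.2.

## 8 Conclusion

A coherent reference does not keep rare actions rare in the classical sense. It guarantees a trained probability of order $1/\log^2(1/\varepsilon)$ in place of order $\varepsilon$. The leading constant is set by the rewards of the other actions, so a fixed penalty on an unwanted action does not change it. Arguments that need only the KL divergence or a second moment of the log-ratio can carry over to coherent references. Arguments that need a bounded probability ratio require an extra assumption.

## Overview of the Appendix

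Appendix A proves the results section by section. Appendix B works out the three-action example from the introduction and the extremal non-diagonal reward.

## A Deferred proofs

### A.1 Proofs for Section 3

**Proof of Lemma 3.1.** Left and right multiplication commute, so $e^{z\mathcal X}(Y)=\sigma^{-z}Y\rho^{z}$ for complex $z$. In particular,
$$e^{(-1/2+\mathrm it)\mathcal X}\Phi=\sigma^{1/2}\sigma^{-\mathrm it}\rho^{\mathrm it}.$$
Write $\psi(y)=\int e^{\mathrm ity}\,d\mu(t)$ for a probability measure $\mu$. Then
$$g(\mathcal X-u)\Phi=e^{u/2}\sigma^{1/2}\Theta,\qquad\Theta=\int e^{-\mathrm itu}\sigma^{-\mathrm it}\rho^{\mathrm it}\,d\mu(t).$$
The matrix $\Theta$ is an average of unitaries, so its operator norm is at most $1$. Hence $\|P_S\sigma^{1/2}\Theta\|_F\le\|P_S\sigma^{1/2}\|_F=\sqrt{\pi(S)}$. ∎

**Proof of Theorem 3.2.** Replacing $(Q,m,\tau)$ by $((Q-F)/\tau,\,(m-F)/\tau,\,1)$ leaves $\rho$ unchanged and divides both sides of (2) by $\tau$. So assume $\tau=1$ and $F=0$. Put
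$$p=p(S),\qquad\ell=\log\frac{p}{\pi(S)},\qquad Y=P_S\Phi,\qquad W=(\mathcal X-m)\Phi=(Q-m)\Phi .$$
Then $\|Y\|_F^2=\langle Y,\Phi\rangle=p$, and the claim reads
$$2p(\ell-m)\le\operatorname{Re}\langle Y,W\rangle+\|Y\|_F\|W\|_F .$$
The right side is non-negative, so we may assume $m\le\ell$.

*Step 1, the filter.* The probability density proportional to $(1+4t^2)^{-2}$ has characteristic function $\psi(y)=(1+|y|/2)e^{-|y|/2}$. For this $\psi$,
$$g(y)=1-\tfrac y2\quad(y\le0),\qquad g(y)=\bigl(1+\tfrac y2\bigr)e^{-y}\quad(y\ge0).$$
Lemma 3.1 with $u=\ell$ gives $\|P_Sg(\mathcal X-\ell)\Phi\|_F\le\sqrt p$. By Cauchy–Schwarz,
$$\operatorname{Re}\langle Y,g(\mathcal X-\ell)\Phi\rangle\le p.\tag{4}$$

*Step 2, linearization.* We have $g'(y)=-\frac12$ for $y\le0$ and $g'(y)=-\frac12(1+y)e^{-y}$ for $y\ge0$. So $-\frac12\le g'\le0$. Also $g(m-\ell)=1+\frac12(\ell-m)$. By the mean value theorem, there is a function $h:\mathbb R\to[0,1]$ with
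$$g(y-\ell)=1+\tfrac12(\ell-m)-\tfrac12h(y)(y-m).$$
Substituting this into (4) gives $p(\ell-m)\le\operatorname{Re}\langle Y,h(\mathcal X)W\rangle$.

*Step 3, reflection.* The map $2h(\mathcal X)-1$ has norm at most $1$. Therefore
$$2\operatorname{Re}\langle Y,h(\mathcal X)W\rangle=\operatorname{Re}\langle Y,W\rangle+\operatorname{Re}\langle Y,(2h(\mathcal X)-1)W\rangle\le\operatorname{Re}\langle Y,W\rangle+\|Y\|_F\|W\|_F .$$
Together with Step 2, this proves the claim. ∎

**Proof of Corollary 3.3.** Shift $Q$ so that $0\preceq Q\preceq R$. Then $F\ge0$ by (1), so $\tau\log(p(S)/\pi(S))\le\hat q_S$. Take $m=R/2$ in (2) and write $p=p(S)$. The second term on the right is at most $\sqrt p\,R/2$. The first is at most $pR/2$ for diagonal $Q$, and at most $\sqrt p\,R/2$ in general. Dividing by $2p$ gives both bounds.

For the optimality of (3), apply Theorem 4.3(a), whose proof does not use this corollary. Take $r=\omega=R$ and $x=R(3+p_0^{-1/2})/4$. Then $A(x)=R^2/(4x-3R)^2=p_0$. So there are instances with $\tau\to0$, $p_1\to p_0$ and $\tau\log(p_1/\pi_1)\ge x+\tau\log p_1\to x$. Example B.2 treats the non-diagonal bound. ∎

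### A.2 Proofs for Section 4

**Proof of Theorem 4.2.** Write $x=\hat q_1$. There is nothing to prove if $x\le r$. So let $x>r$, and take any $m<x$ with $m\le\omega/2$. Then $|q_j-m|\le\omega-m$ for $j\ne1$. Dividing (2) for $S=\{1\}$ by $p_1$ gives
$$(x-m)+(x-r)\le\sqrt{(r-m)^2+\frac{1-p_1}{p_1}(\omega-m)^2}.$$
The left side is positive. Squaring, and using $r-m=(x-m)-(x-r)$, we get
$$4(x-r)(x-m)\,p_1\le(1-p_1)(\omega-m)^2.\tag{5}$$
If $x>\frac34\omega$, take $m=\omega/2$. Then (5) rearranges to $p_1\le A(x)$. If $x\le\frac34\omega$, take $m=2x-\omega$, which satisfies $m<x$ and $m\le\omega/2$. Then (5) becomes $(x-r)p_1\le(1-p_1)(\omega-x)$, which is again $p_1\le A(x)$. ∎

The constructions for Theorem 4.3 use two lemmas. The first lets us work with singular references. The second makes the scores non-negative at negligible cost.

**Lemma A.1 (Singular limit).** *Let $\Sigma\ne0$ be positive semidefinite, with support projector $\Pi$. Let $\sigma_\zeta=(1-\zeta)\Sigma/\operatorname{Tr}\Sigma+\zeta I/k$. As $\zeta\to0$, the trained policy for $\sigma_\zeta$ converges to a density matrix $\rho_\Sigma$ supported on the range of $\Pi$. On that range, $\rho_\Sigma$ is proportional to $\exp(\Pi Q\Pi/\tau+\log\Sigma)$.*

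**Proof.** Write $G_\zeta=Q/\tau+\log\sigma_\zeta=B_\zeta+\log(\zeta/k)(I-\Pi)$. Then $B_\zeta$ converges to $B_0=Q/\tau+\log(\Sigma/\operatorname{Tr}\Sigma)$, with the logarithm taken on the support and extended by zero. Fix $\lambda>\|B_0\|+1$. Since $\log(\zeta/k)\to-\infty$, block inversion gives
$$(\lambda-G_\zeta)^{-1}\to(\lambda-\Pi B_0\Pi)^{-1}\oplus0 .$$
Apply the function $s\mapsto e^{\lambda-1/s}$, which is continuous on $[0,\infty)$ with value $0$ at $0$. This gives $e^{G_\zeta}\to e^{\Pi B_0\Pi}\oplus0$. Now normalize. ∎

Call $\Sigma$ *admissible for $\varepsilon$* if $\Sigma_{11}<\varepsilon\operatorname{Tr}\Sigma$ and $\Sigma$ is a positive combination of matrices $\mathbf x\mathbf x^\top$ with $\mathbf x\ge0$. Then $\sigma_\zeta$ is score-based, and it has $\pi_1\le\varepsilon$ for small $\zeta$. So Lemma A.1 gives $M(\varepsilon,\tau)\ge(\rho_\Sigma)_{11}$, even for the supremum over score-based references.

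**Lemma A.2 (Non-negative scores).** *Let $\mathbf u,\mathbf v$ be orthonormal real vectors with $\mathbf u\ge0$, $u_1=0$ and $\mathbf v+c\mathbf u\ge0$ for some $c>0$. For $0<\delta<c^{-2}$, let*
$$\Sigma_\delta=(1-c^2\delta)\mathbf u\mathbf u^\top+\delta(\mathbf v+c\mathbf u)(\mathbf v+c\mathbf u)^\top .$$
*Then $(\Sigma_\delta)_{11}=\delta v_1^2$. In the basis $(\mathbf u,\mathbf v)$ of its support, $\log\Sigma_\delta=\operatorname{diag}(0,\log\delta)+o(1)$ as $\delta\to0$.*

**Proof.** The first claim follows from $u_1=0$. In the basis $(\mathbf u,\mathbf v)$, with $D=\operatorname{diag}(1,\delta)$,
$$\Sigma_\delta=D^{1/2}\begin{pmatrix}1&c\sqrt\delta\\c\sqrt\delta&1\end{pmatrix}D^{1/2}.$$
So $(1-c\sqrt\delta)D\preceq\Sigma_\delta\preceq(1+c\sqrt\delta)D$. The logarithm preserves the semidefinite order, which gives the second claim. ∎

**Proof of Theorem 4.3.** *Upper bounds.* If $\pi_1\le\varepsilon$, then $F\ge-|r|\varepsilon$ by (1). So
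$$\hat q_1\ge\tau\log(p_1/\varepsilon)-|r|\varepsilon .$$
In (a), either $p_1<A(x)$, or $\hat q_1\ge x+\tau\log A(x)-|r|e^{-x/\tau}=x-o(1)$. Since $A$ is continuous and nonincreasing, Theorem 4.2 gives $p_1\le A(x)+o(1)$ uniformly over references.

In (b), put $L=\log(1/\varepsilon)$. Either $p_1<L^{-3}$, or $\hat q_1\ge\tau(L-3\log L)-|r|$. Since $A(y)\sim\omega^2/(16y^2)$ as $y\to\infty$, Theorem 4.2 gives the upper bound.

For the lower bounds, relabel the actions so that $q_2=\omega$ and $q_3=0$. In (a), also take $q_4=0$. Vectors written with three entries are padded with zeros.

*Lower bound in (a) for $x<\max(r,\frac34\omega)$.* Choose $a\in[0,1]$ with $ar+(1-a)\omega>x$. If $x<r$, we can take $a=1$. Otherwise any $a\in[0,A(x))$ works. Let
$$\mathbf z=(\sqrt a,\sqrt{1-a},0),\qquad\Sigma=\mathbf e_4\mathbf e_4^\top+e^{-x/\tau}\mathbf z\mathbf z^\top .$$
This $\Sigma$ is admissible for $e^{-x/\tau}$. In the basis $(\mathbf e_4,\mathbf z)$, the exponent in Lemma A.1 is $\operatorname{diag}\bigl(0,(ar+(1-a)\omega-x)/\tau\bigr)$. So $\rho_\Sigma\to\mathbf z\mathbf z^\top$ as $\tau\to0$. Hence $\liminf M\ge a$, and $a$ can be arbitrarily close to $A(x)$.

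*Lower bound in (a) for $x\ge\max(r,\frac34\omega)$.* Fix $y>x$. Put $m=\omega/2$ and
$$d=\frac{m}{2(y-m)},\qquad t=\frac{m}{2\sqrt{(y-r)(y-m)}},\qquad a=\sqrt{\tfrac{1+d}2},\qquad b=\sqrt{\tfrac{1-d}2}.$$
Here $0<d<1$, because $y>\frac32m$. Let $\mathbf u=(0,b,a)$ and $\mathbf z=(t,a,b)$. Let $\mathbf v$ be the normalized component of $\mathbf z$ orthogonal to $\mathbf u$. Then $\mathbf z$ is a positive multiple of $\mathbf v+c\mathbf u$ for some $c>0$, so Lemma A.2 applies.

Let $N$ be the compression of $Q-m\mathbf u\mathbf u^\top-y\mathbf v\mathbf v^\top$ to the plane spanned by $\mathbf u$ and $\mathbf z$. Equivalently, $N$ is the compression of $Q-y+(y-m)\mathbf u\mathbf u^\top$. On the first three actions, $Q-m=\operatorname{diag}(r-m,m,-m)$. Also $(\mathbf u^\top\mathbf z)^2=1-d^2$. Hence
$$\begin{aligned}\mathbf u^\top N\mathbf u&=m(b^2-a^2)=-md<0,\\ \mathbf u^\top N\mathbf z&=\mathbf u^\top(Q-m)\mathbf z=0,\\ \mathbf z^\top N\mathbf z&=-(y-r)t^2+md-(y-m)d^2=0 .\end{aligned}$$
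So $N\preceq0$, and its kernel is spanned by $\mathbf z$.

For small $\tau$, take $\delta=e^{-(y-m)/\tau}$ and
$$\Sigma=e^{-m/\tau}\Sigma_\delta+e^{-(y-x)/\tau}\mathbf e_4\mathbf e_4^\top .$$
Then $\Sigma_{11}\le e^{-y/\tau}$ and $\operatorname{Tr}\Sigma>e^{-(y-x)/\tau}$. So $\Sigma$ is admissible for $e^{-x/\tau}$. By Lemma A.2, in the basis $(\mathbf u,\mathbf v,\mathbf e_4)$ the exponent in Lemma A.1 is
$$\tau^{-1}\bigl(N\oplus(x-y)\bigr)+o(1).$$
The matrix $N\oplus(x-y)$ has the simple top eigenvalue $0$, with eigenvector $\mathbf z$. So $\rho_\Sigma\to\mathbf z\mathbf z^\top/\|\mathbf z\|^2$, and $\liminf M\ge t^2/(1+t^2)=A(y)$. Let $y$ decrease to $x$.

*Lower bound in (b).* Apply Lemma A.2 with
$$\mathbf u=\tfrac1{\sqrt2}(0,1,1),\qquad\mathbf v=\tfrac12(\sqrt2,1,-1),\qquad c=\tfrac1{\sqrt2},\qquad\delta=\varepsilon .$$
The matrix $\Sigma=\Sigma_\delta$ has $\Sigma_{11}=\varepsilon/2$ and trace $1+\varepsilon$, so it is admissible for $\varepsilon$. In the basis $(\mathbf u,\mathbf v)$, the exponent in Lemma A.1 is
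$$\begin{pmatrix}O(1)&\gamma+o(1)\\ \gamma+o(1)&-L+O(1)\end{pmatrix},\qquad \gamma=\frac{\mathbf u^\top Q\mathbf v}{\tau}=\frac{\omega}{2\sqrt2\,\tau}.$$
Its eigenvalues are $O(1)$ and $-L+O(1)$, so the top eigenvector has weight $1-o(1)$ in $\rho_\Sigma$. By the second row of the eigenvalue equation, this unit eigenvector has $\mathbf v$-component of size $(1+o(1))\gamma/L$. Since $u_1=0$ and $v_1^2=\frac12$,
$$(\rho_\Sigma)_{11}\ge(1+o(1))\frac{\gamma^2}{2L^2}=(1+o(1))\frac{\omega^2}{16\tau^2L^2}.\qquad∎$$

**Proof of Proposition 4.4.** The derivation of (5) is also valid for $\omega=0$. If $\hat q_1>\max(r,0)$, then (5) with $m=0$ gives $p_1\le0$. This is impossible, since $\rho\succ0$. So $\hat q_1\le\max_iq_i$. By (1), $F\ge\min_iq_i$. Hence $\tau\log(p_1/\pi_1)=\hat q_1-F\le R$. ∎

### A.3 Proofs for Section 5

**Proof of Theorem 5.1.** *Sufficiency.* Let $X$ be a random variable with the spectral distribution of $\mathcal X$ in the unit vector $\Phi$. By (1), $\mathbb EX^2=\|\mathcal X\Phi\|_F^2\le\beta^2$.

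Apply Lemma 3.1 with the Cauchy characteristic function $\psi(y)=e^{-|y|/2}$. Then $g(y)=\min(1,e^{-y})$, so $0\le1-g(y)\le\mathbf 1\{y>0\}$. The triangle inequality gives
$$\sqrt{p(S)}=\|P_S\Phi\|_F\le e^{u/2}\sqrt{\pi(S)}+\sqrt{\Pr(X>u)} .$$
Let $\ell_i=\log(p_i/\pi_i)$ and $S=\{i:\ell_i>u+\log4\}$. Then $e^u\pi(S)\le p(S)/4$, and so $p(S)\le4\Pr(X>u)$. Multiplying by $2u$ and integrating over $u>0$ gives
$$\sum_ip_i(\ell_i-\log4)_+^2\le4\beta^2 .$$
So $\sum_ip_i(\ell_i)_+^2\le(2\beta+\log4)^2$. By reversibility, $\sum_i\pi_i(-\ell_i)_+^2$ obeys the same bound.

If the two growth conditions hold, then for some constant $K$ and all $t>0$,
$$f(t)\le K\bigl(1+t(\log t)_+^2+(-\log t)_+^2\bigr).$$
Hence $D_f(p\Vert\pi)\le K\bigl(1+2(2\beta+\log4)^2\bigr)$.

*Necessity.* Subtracting a supporting line of $f$ at $1$ changes neither $D_f$ nor the growth conditions. So assume $f\ge0$. Then $f$ is nonincreasing on $(0,1]$, and $f(t)/t$ is nondecreasing on $[1,\infty)$.

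Take $Q=\operatorname{diag}(0,R,0)$. For every large $t$, apply Theorem 4.3(b) with $\varepsilon=t^{-2}$. It gives an instance with $p_1\ge c/\log^2t$ and $p_1/\pi_1\ge t$, where $c>0$ depends only on $\beta$. Keeping only the first term of each sum,
$$D_f(p\Vert\pi)\ge\frac{c\,f(t)}{t\log^2t},\qquad D_f(\pi\Vert p)\ge\frac{c\,f(1/t)}{\log^2t}.$$
By reversibility, the second divergence also comes from a three-action instance. So boundedness for $k=3$ forces both conditions. ∎

**Proof of Theorem 5.2.** Put $\Lambda=\log\kappa$.

*Upper bound.* Shift $\log\sigma$ and $Q/\tau$ by scalars to get $H$ and $V$ with $0\preceq H\preceq\Lambda$ and $0\preceq V\preceq\beta$. Since $\operatorname{Tr}e^{H+V}\ge\operatorname{Tr}e^H$,
$$\sqrt{p_i/\pi_i}\le\frac{\|e^{(H+V)/2}\mathbf e_i\|}{\|e^{H/2}\mathbf e_i\|}.$$
Let $v=V_{ii}$. Because $V$ is diagonal, $(V-v)\mathbf e_i=0$. So Duhamel's formula can be written as
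$$e^{(H+V)/2}\mathbf e_i=e^{v/2}e^{H/2}\mathbf e_i+\int_0^{1/2}e^{(1/2-s)(H+V)}(V-v)\,e^{sv}\bigl(e^{sH}-I\bigr)\mathbf e_i\,ds .$$
For $h\ge0$ and $0\le s\le\frac12$, convexity gives $0\le e^{sh}-1\le2se^{h/2}$. So $\|(e^{sH}-I)\mathbf e_i\|\le2s\|e^{H/2}\mathbf e_i\|$. The integrand therefore has norm at most
$$2\beta e^{\beta/2}\sqrt\kappa\;se^{-s\Lambda}\,\|e^{H/2}\mathbf e_i\| .$$
Since $\int_0^\infty se^{-s\Lambda}ds=\Lambda^{-2}$, the upper bound follows.

*Lower bound.* Take $k=3$ and $Q/\tau=\operatorname{diag}(0,\beta/2,-\beta/2)$. Use the orthonormal basis $(\mathbf e_2+\mathbf e_3)/\sqrt2$, $(\mathbf e_2-\mathbf e_3)/\sqrt2$, $\mathbf e_1$. With $n=\Lambda-1>1$, let $\sigma\propto e^H$, where
$$H=\begin{pmatrix}0&0&0\\0&-n&1\\0&1&-n\end{pmatrix},\qquad H+\frac Q\tau=\begin{pmatrix}0&\beta/2&0\\\beta/2&-n&1\\0&1&-n\end{pmatrix}.$$
The eigenvalues of $H$ are $0$ and $-n\pm1$. So $\sigma$ has condition number $\kappa$, and $\pi_1\le e^{-n}\cosh1=(e^2+1)/(2\kappa)$.

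The top eigenvalue $\lambda$ of $H+Q/\tau$ lies in $[0,\beta/2]$, and the other two tend to $-\infty$ as $\kappa\to\infty$. The top eigenvector is proportional to $(1,(\lambda+n)w,w)$, where
$$w=\frac{\beta/2}{(\lambda+n)^2-1}.$$
Hence $p_1\ge(1-o(1))\beta^2/(4\Lambda^4)$. The claim follows because $2(e^2+1)<17$. ∎

## B Explicit examples

**Example B.1 (A rare, unrewarded action).** Take three actions. Almost every recorded sample has scores $(0,\frac12,\frac12)$. A fraction $3\times10^{-12}$ has scores $(\frac13,\frac23,0)$. Form the score-based reference and let $\zeta\to0$, so that $\pi_1=10^{-12}$. Let $Q=\operatorname{diag}(0,1,0)$ and $\tau=0.2$.

Classical training with the diagonal of this reference gives
$$p_1\approx\frac{10^{-12}}{(1+e^5)/2}\approx1.3\times10^{-14}.$$
For the coherent reference, use the basis $(\mathbf u,\mathbf v)$ from the proof of Theorem 4.3(b). The nonzero eigenvalues of the reference are approximately $1$ and $2\times10^{-12}$. The exponent in Lemma A.1 is approximately
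$$\begin{pmatrix}2.500&1.768\\1.768&-25.688\end{pmatrix}.$$
Its Gibbs state puts weight $0.00389$ on $\mathbf v$. So $p_1\approx0.0019$, eleven orders of magnitude above the classical value. The implicit reward is $\hat q_1\approx4.80$, although the true reward is $0$. Theorem 4.2 allows at most $A(4.80)\approx0.0030$.

**Example B.2 (An extremal non-diagonal reward).** Fix $s\in(0,1)$ and let $y=\frac R2(1+1/s)$. Take
$$Q=\frac R2\begin{pmatrix}1+s&\sqrt{1-s^2}\\\sqrt{1-s^2}&1-s\end{pmatrix}\oplus0,\qquad\sigma\propto\operatorname{diag}\bigl(e^{-y/\tau},\,e^{-R/(2\tau)},\,\tau\bigr).$$
The eigenvalues of $Q$ are $R,0,0$. Up to a scalar, $Q/\tau+\log\sigma$ equals
$$\frac R{2\tau}\begin{pmatrix}s-1/s&\sqrt{1-s^2}\\\sqrt{1-s^2}&-s\end{pmatrix}\oplus\log\tau .$$
The $2\times2$ block is negative semidefinite, with kernel spanned by $(s,\sqrt{1-s^2})$. So $p_1\to s^2$ as $\tau\to0$. Also $\tau\log(p_1/\pi_1)\to y$. This attains the last row of Table 1 at $p=s^2$.
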